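# The Price of Triangulation: Sharp Limits on Causal Effect Estimation Under Model Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Triangulation combines estimates from several candidate causal models, weighting each by how well it passes a test built from an anchor variable. Under faithfulness it is consistent whenever one candidate is correct and testable. We determine how much data this takes. With $K$ candidates, $q$ anchors of generic strength, and $n$ observations, we show that the optimal error in linear models is of order $K^{1/q}/\sqrt n$. The cost of causal model uncertainty is therefore polynomial in $K$, rather than logarithmic. The rate is attained by a confidence interval that is valid in finite samples, on average over the anchor strengths, and that assumes no separation between correct and incorrect models. The cost also appears in typical models. We give a graph with $p$ undecided covariates and independent Gaussian edge weights in which the effect is almost surely identified. Yet its testable implications are asymptotically useless to every estimator until $n$ is about $4^{p/q}$, after which triangulation succeeds. Finally, under the learning-with-errors assumption, there are regimes where polynomially many samples suffice but no polynomial-time estimator is consistent.

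## 1 Introduction

An analyst with observational data can usually write down several causal models and defend none of them with certainty. Some of these models can be checked. If an *anchor* $Z$ is known to affect the treatment, then an independence between $Z$ and the outcome certifies an adjustment set, provided the distribution is faithful to its causal graph (Entner et al., 2013). Bhattacharya, Ocelli and Westling (2026) built a general method of triangulation on such checks. They average $K$ candidate estimates with weights that decay in the size of each model's diagnostic, and show that one correct and testable model is enough.

Their guarantee depends on the smallest diagnostic $\varepsilon$ among the incorrect models. Faithfulness makes $\varepsilon$ positive but does not bound it, and they leave open what happens when it shrinks with $n$. The answer decides how the method can be used. If a further candidate costs little, the analyst should include every plausible model and let the data choose. If it costs a lot, most of the choosing must be done by background knowledge.

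In this paper we find the cost. Faithfulness is usually justified by the observation that it fails with probability zero under any density on the parameters (Meek, 1995; Spirtes et al., 2000). We make that justification quantitative by giving a bounded density to a single parameter, the effect of the anchors on the treatment. Everything else may be chosen adversarially. Our results say that each anchor then resolves about $\tfrac12\log_2 n$ bits of uncertainty about the causal model, and in general no more.

**Contributions.** First, we give a finite-sample bound on the error of every candidate in terms of its own observed diagnostic (Theorem 1). Second, we prove that the resulting rate $K^{1/q}/\sqrt n$ is optimal up to universal constants (Theorem 2). Third, we show that the obstruction is typical. When all edge weights are random, there is an all-or-nothing transition at a sample size that is exponential in the number of covariates per anchor (Theorem 3). Fourth, we establish a gap between statistical and computational feasibility in the same random models (Theorem 4). All three lower bounds apply to arbitrary estimators, whether or not they use tests or weights.

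**Related work.** Robins et al. (2003) showed that faithfulness does not give uniform consistency, by a worst-case argument. Uhler et al. (2013) showed that near violations of faithfulness occupy a large volume. Their result concerns a sufficient condition for learning a graph, and does not rule out estimating an effect by other means. Zhao (2026) gives local minimax lengths of confidence intervals near a weak edge, without hidden variables. Yang et al. (2026) give pointwise valid inference when one of $K$ models is correct, and list large $K$ as an open direction. Silva and Evans (2016) and Bucur et al. (2017) relax faithfulness through bounds and priors. Chickering et al. (2004) and Gu et al. (2025) prove worst-case NP-hardness of structure learning and of invariant prediction. To our knowledge, neither the optimal dependence on $K$ nor an average-case threshold for this problem was known.

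Several of our tools come from elsewhere. Perturbing an adversarial instance is the idea of smoothed analysis (Spielman and Teng, 2004). Treating instrument strengths as unrelated to biases appears in Kolesár et al. (2015) and Bowden et al. (2015). Theorem 2 uses soft covering (Han and Verdú, 1993; Hayashi, 2006). Theorem 3 reduces to a planted subset-sum problem, whose transition is of the kind studied by Reeves et al. (2019). Theorem 4 uses the lossiness technique of lattice cryptography (Peikert and Waters, 2008; Micciancio and Peikert, 2013). See Vafa and Vaikuntanathan (2025) for lattice hardness of related partitioning problems.

## 2 Causal Model Preliminaries

We write $|\cdot|$ for the Euclidean norm, TV for total variation distance, and $\Phi$ for the standard normal distribution function. For each of $n$ units we observe anchors $Z_i\in\mathbb R^q$, pre-treatment covariates $C_i$, a treatment $A_i$, and an outcome $Y_i$, with

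$$A_i=\gamma^\top Z_i+A_i^\circ,\qquad Y_i=\theta A_i+Y_i^\circ. \tag{1}$$

The target is the causal effect $\theta$. If mediators are used, they satisfy $M_i=\theta_MA_i+M_i^\circ$. Let $\mathcal F$ be the $\sigma$-field generated by $\theta$, $\theta_M$, and all of the $Z_i,C_i,A_i^\circ,M_i^\circ,Y_i^\circ$. These are the quantities that stay the same when $\gamma$ changes. Their joint law is unrestricted. There may be hidden confounding, direct effects of the anchors on the outcome, nonlinearity in the covariates, and dependence between units.

Each candidate model $\mathcal M_k$, $k=1,\dots,K$, supplies an estimate $\psi_{k,n}$ of $\theta$ and a set of covariates $W_k$. Its *diagnostic* $\beta_{k,n}\in\mathbb R^q$ is the coefficient of $Z$ in the least squares regression of $Y-\psi_{k,n}A$ on $(Z,W_k)$. We take all design matrices to have full column rank. For a constant $s>0$, we assume:

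- $\mathcal A_1$: Given $\mathcal F$, the vector $\gamma$ has a density bounded by $(2\pi s^2)^{-q/2}$.
- $\mathcal A_2$: Each $\psi_{k,n}$ is $\mathcal F$-measurable.

Assumption $\mathcal A_1$ replaces faithfulness. It holds if an adversary picks the whole model, including anchor strengths $\gamma_0$, and independent $N(0,s^2I_q)$ noise is then added to $\gamma_0$.

Assumption $\mathcal A_2$ asks that each analysis adjust linearly for the anchors. The residuals of $A$, $M$ and $Y$ after regression on $Z$ do not involve $\gamma$, so any function of these residuals and of $(Z,C)$ qualifies. This includes least squares backdoor adjustment, the product-of-coefficients frontdoor estimator, and two-stage least squares with other instruments or with proxies.

For a backdoor model, $\psi_{k,n}$ and $\beta_{k,n}$ are the coefficients of $A$ and $Z$ in the regression of $Y$ on $(A,Z,W_k)$. We call such a model *correct and testable* if $Y^\circ\perp\!\!\!\perp(Z,A^\circ)\mid W_k$. This implies the usual testable constraint $Y\perp\!\!\!\perp Z\mid A,W_k$.

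## 3 Motivating Scenarios

**Scenario 1. Which covariates should be adjusted for?** Suppose the anchors are associated with covariates $C_0,\dots,C_p$. Each $C_j$ either causes the outcome ($x_j=1$) or is only confounded with it ($x_j=0$), and the analyst does not know which. The covariate $C_0$ is also confounded with the treatment. Let $Z\sim N(0,I_q)$ and $U,V_0,\dots,V_p,\epsilon_Y\sim N(0,1)$ be independent, and set

$$
\begin{aligned}
A&=\gamma^\top Z+U,\\
C_0&=m_0^\top Z+hU+V_0,\qquad C_j=m_j^\top Z+V_j\quad(1\le j\le p),\\
Y&=\theta A+\sum_{j=0}^p b_j\{x_jC_j+(1-x_j)V_j\}+\epsilon_Y .
\end{aligned}\tag{2}
$$

The graph has edges $Z\to A\to Y$, $Z\to C_j$ and $A\leftrightarrow C_0$, together with either $C_j\to Y$ or $C_j\leftrightarrow Y$ for each $j$. When $x_0=0$, the path $A\leftrightarrow C_0\leftrightarrow Y$ is the familiar source of M-bias.

Up to rescaling of the variables, (2) is the general linear Gaussian model of this graph, so it is faithful for almost all weights. The set $S=\{C_j:x_j=1\}$ is correct and testable. Any other set omits a covariate on a path $Z\to C_j\to Y$ or includes a collider $Z\to C_j\leftrightarrow Y$. With unlimited data, one anchor therefore singles out $S$ among all $2^{p+1}$ sets, however large $p$ is. We ask how much data is needed.

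**Scenario 2. Does a nearly passed test mean a nearly correct estimate?** An analyst compares backdoor, frontdoor and instrumental variable estimates, and finds one diagnostic to be small. It could be small because the model is correct, because the model is slightly wrong, or because two large violations almost cancel. Only the last case is dangerous. The analyst needs a bound on the error that allows for the second case and accounts for the chance of the third.

## 4 The Optimal Rate of Triangulation

### 4.1 Inference procedure

For a bandwidth $a>0$, we use the Gaussian weights of Bhattacharya et al. (2026), with vector diagnostics:

$$\psi_n=\sum_{k=1}^Kw_{k,n}\psi_{k,n},\qquad w_{k,n}=\frac{e^{-|\beta_{k,n}|^2/a^2}}{\sum_j e^{-|\beta_{j,n}|^2/a^2}}. \tag{3}$$

**Theorem 1.** *Suppose $\mathcal A_1$ and $\mathcal A_2$ hold. For $\alpha\in(0,1)$, let*

$$\kappa=\frac1s\sqrt{\frac eq}\left(\frac K\alpha\right)^{1/q}.$$

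*With probability at least $1-\alpha$,*

$$|\psi_{k,n}-\theta|\le\kappa\,|\beta_{k,n}|\qquad\text{for all }k. \tag{4}$$

*On the same event, for every $a>0$,*

$$|\psi_n-\theta|\le\kappa\Big(\min_k|\beta_{k,n}|^2+a^2\log K\Big)^{1/2}. \tag{5}$$

The proof is in Appendix A. It rests on an exact identity: as a function of $\gamma$, the diagnostic is affine with slope $\theta-\psi_{k,n}$. A model with a large error can thus pass only when $\gamma$ falls in a small ball. The bound covers bias and sampling error together, so no standard errors are needed.

> **Inference Procedure**
>
> 1. Compute $\psi_{k,n}$ and $\beta_{k,n}$ for each candidate, adjusting for the anchors.
> 2. Report the estimate (3) with $a^2\le q/(n\log K)$.
> 3. Report the $(1-\alpha)$ interval $\bigcap_k\big[\psi_{k,n}-\kappa|\beta_{k,n}|,\ \psi_{k,n}+\kappa|\beta_{k,n}|\big]$.

The interval is valid even when every candidate is wrong. If some candidate has a diagnostic of order $\sqrt{q/n}$, as a correct and testable one ordinarily does, its length is of order at most $K^{1/q}/(s\sqrt n)$. For example, take $K=1000$, $\alpha=0.05$ and $s=1$. The factor $\kappa\sqrt q$ is about $33{,}000$ with one anchor, $45$ with three, and $4.4$ with ten.

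The probability in Theorem 1 includes the draw of $\gamma$. When $\gamma$ is independent of $\mathcal F$, Markov's inequality shows that coverage at fixed $\gamma$ is at least $1-\sqrt\alpha$, outside a set of anchor strengths of probability at most $\sqrt\alpha$. The point estimate does not require knowledge of $s$. For the interval, $s$ acts as a sensitivity parameter.

### 4.2 A matching lower bound

Choosing among $K$ predictors in regression costs only a factor $\sqrt{\log K}$ in error (Tsybakov, 2003). One might hope that a better method would achieve the same here. We show that none does, even for backdoor models with Gaussian data.

Fix a list of $K$ adjustment sets, with repeats allowed, drawn from at most $n/2-q-2$ covariates. Consider all models (1) with the following properties:

- The rows $(Z_i,C_i,A_i^\circ,Y_i^\circ)$ are IID from a nondegenerate centered Gaussian law, and $\theta\in[-1,1]$ is fixed.
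- Independently of the rows, $\gamma\sim N(\gamma_0,s^2I_q)$ with $|\gamma_0|\le7$.
- Some $W_k$ is correct and testable, with $\operatorname{Var}(Y^\circ\mid W_k)\le3$ and $\operatorname{Cov}\{(Z,A^\circ)\mid W_k\}\succeq I/3$.

Take the infimum of those $r$ for which some estimator $\theta_n$ has $P(|\theta_n-\theta|>r)\le1/4$ in every such model. Let $R(n,K,q,s)$ be the largest value of this infimum over all lists.

**Theorem 2.** *There are universal constants $c_1,c_2,c_3>0$ such that, whenever $s^2\le1/q$, $K^{1/q}\ge c_3$ and $n\ge q^2K^{2/q}$,*

$$c_1\min\Big\{1,\frac{K^{1/q}}{s\sqrt n}\Big\}\le R(n,K,q,s)\le c_2\min\Big\{1,\frac{K^{1/q}}{s\sqrt n}\Big\}.$$

The proof is in Appendix C. The condition $s^2\le 1/q$ keeps the total strength of the anchors bounded. The lower bound also applies to the length of confidence intervals, since the midpoint of a short valid interval is an accurate estimator.

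With one anchor, doubling the number of candidates quadruples the required sample size. For given $s$, removing the dependence on $K$ takes of order $\log K$ anchors.

### 4.3 Choosing the kernel bandwidth

Bhattacharya et al. (2026) recommend $a\sqrt n\to\infty$, for instance $a=n^{-1/3}$. This suits a fixed distribution, but it does not give a uniform root-$n$ rate.

To see this, take (2) with $p=0$, $m_0=0$, $h=x_0=1$ and $b_0=a$, where $a\to0$ and $a\sqrt n\to\infty$. Let the candidates be $\{C_0\}$ and $\emptyset$. The empty set has bias $a$ and population diagnostic $-a\gamma$. Its weight therefore tends to $1/(1+e^{|\gamma|^2})$, and the error of $\psi_n$ is of order $a$. By (5), the smaller bandwidth in our procedure avoids this loss.

### 4.4 Binary treatments and outcomes

The upper bound extends to a logistic treatment model. Let the anchor have levels $0,\dots,q$, such as study sites, with at least $n_*$ units at each level. In this subsection, $\mathcal F$ is generated by $\theta$, all anchors and covariates, the full data at level $0$, and unit-level quantities $o_i$ and $y_i$ that may depend on hidden variables in any way. For the levels $z\ge1$, assume the following.

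- Given $\mathcal F$, the shifts $\gamma_1,\dots,\gamma_q$ are independent with densities bounded by $D$.
- Given $(\mathcal F,\gamma)$, the treatments are independent. A unit at level $z$ is treated with probability $\operatorname{expit}(o_i+\gamma_z)\in[\eta,1-\eta]$.
- Given also the treatments, the outcomes are independent, lie in $[0,1]$, and have means $y_i+\theta A_i$.

Each candidate computes an estimate $\psi_{k,n}$ and a baseline regression $f_k$ from level $0$, by any method. The $z$th coordinate of $\beta_{k,n}$ is now the average of $Y_i-\psi_{k,n}A_i-f_k(C_i)$ over level $z$.

**Proposition 1.** *Let $t=\frac{\eta}{6D}(\alpha/K)^{1/q}$, and suppose $t\ge1/n_*$. With probability at least $1-2\alpha$, for all $k$,*

$$|\psi_{k,n}-\theta|\le\frac1t\left(\|\beta_{k,n}\|_\infty+\sqrt{\frac{\log(2q/\alpha)}{2n_*}}\right).$$

The proof is in Appendix A.

## 5 Triangulation in Typical Faithful Models

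The models behind Theorem 2 are chosen to be difficult. We now remove the adversary. The *random model* is (2) with $x$ uniform on $\{0,1\}^{p+1}$, and with $\theta$, $h$, and all coordinates of $\gamma$, $b$ and $m_0,\dots,m_p$ independent standard normal variables. We observe $n$ IID units from the resulting distribution. Limits are taken as $p\to\infty$, with $q\le p\le n$.

### 5.1 An all-or-nothing threshold

In this model, the backdoor estimands that adjust for $Z$ take only two values. They equal $\mu=\theta+x_0hb_0$ if $C_0$ is omitted, and $\mu-hb_0$ if it is included. One of the two is $\theta$, and the analyst only has to decide which. We say that an estimator *succeeds* if

$$|\theta_n-\theta|<|hb_0|/2.$$

An analyst who knows both values, ignores every diagnostic, and reports the value nearer to zero succeeds with probability

$$\pi_0=\mathbb E\,\Phi(|hb_0|/2)\le\Phi(1/\pi)<0.63.$$

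The first inequality is Jensen's.

**Theorem 3.** *Consider the random model.*

*(a) If $n\le4^{(1-\delta)p/q}/p$ for some fixed $\delta>0$, then every estimator succeeds with probability at most $\pi_0+o(1)$.*

*(b) If $n/(p^2\,4^{p/q})\to\infty$, then triangulation over all $K=2^{p+1}$ adjustment sets, with $a^2\le q/(n\log K)$, satisfies $\psi_n-\theta\to0$ in probability. In particular, it succeeds with probability tending to one.*

The proof is in Appendix D. When $q=o(p/\log p)$, the two parts locate the threshold at

$$\log_2n=(2+o(1))\,p/q.$$

Below it, no use of the data improves on ignoring the tests. This is so even though the model is almost surely faithful and has a correct and testable adjustment set. The reason is that the diagnostics are subset sums of $p+1$ vectors in $\mathbb R^q$. When the sums outnumber the distinguishable points of $\mathbb R^q$, many wrong sets fit as well as the right one.

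### 5.2 A computational barrier

With $q$ of order $p/\log p$, Theorem 3(b) needs only polynomially many samples, but its estimator sums over exponentially many sets. We show that no efficient substitute exists, under a standard assumption of lattice cryptography.

**Learning with errors (LWE).** Let $Q$ be a prime and $\nu\in(0,1/3)$. Suppose that $Q$, $q$ and $1/\nu$ are polynomially bounded in $\ell$, and that $\nu Q\ge\sqrt\ell$. Draw $H\in\mathbb Z_Q^{q\times\ell}$, $u\in\mathbb Z_Q^\ell$ and $t\in[0,1)^q$ uniformly, and draw $e\sim N(0,\nu^2I_q)$, all independently. The assumption is that polynomial-size circuits distinguish $(H,\ Hu/Q+e\bmod1)$ from $(H,t)$ only with advantage smaller than every inverse polynomial in $\ell$.

Regev (2009) gave a quantum reduction from worst-case lattice problems to this problem. As is customary, we ignore the rounding of real numbers to polynomially many bits.

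**Theorem 4.** *Assume LWE. For every $\delta>0$ there is $c>0$ with the following property. In the random model with $q\le cp/\log p$ and $n$ bounded by any polynomial in $p$, every polynomial-time estimator succeeds with probability at most $\pi_0+\delta+o(1)$.*

The proof is in Appendix E. Take $q=\lfloor cp/\log p\rfloor$ and $n=\lceil p^{3+2/c}\rceil$. Exhaustive triangulation is then consistent by Theorem 3(b), while efficient estimators gain almost nothing from the anchors.

There is a classical point of comparison. When $q\ge p+2$, two-stage least squares identifies $\theta$ in (2) by treating $A$ and every covariate as endogenous. This is the order condition for instrumental variables. In the population, faithfulness lowers the requirement from $p+2$ anchors to one. With polynomially many samples, it lowers the requirement only by a factor of order $\log p$.

## 6 Discussion and Conclusion

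We have shown that triangulation admits finite-sample inference without a separation condition, and that its optimal error is of order $K^{1/q}/\sqrt n$. In practice, this favors short lists of candidates and additional anchors. Background knowledge can also be used in a graded way. If the candidates receive fixed weights $\omega_k$ summing to one, the proof of (4) goes through with $K$ replaced by $1/\omega_k$ in the bound for model $k$.

Our results have limits. The upper bounds assume a homogeneous effect, and their guarantees average over the anchor strengths. The lower bounds use Gaussian models. They apply to any class containing those models, but an assumption of non-Gaussian noise or nonlinear mechanisms may supply further diagnostics. Theorem 2 does not cover the case where $q$ is much larger than $\log K$. Theorem 4 is conditional on LWE, and it leaves open where between $p/\log p$ and $p$ anchors efficient estimation becomes possible.

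# Supplementary Material

## A Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Stack the units into vectors, and let $\mathbf Z$ be the $n\times q$ anchor matrix. Let $L_k$ be the $q\times n$ matrix that returns the coefficient of $Z$ in a regression on $(Z,W_k)$. It is $\mathcal F$-measurable, and $L_k\mathbf Z=I_q$. Put $d_k=\psi_{k,n}-\theta$. By (1),

$$\beta_{k,n}=L_k(Y^\circ-d_kA)=r_k-d_k\gamma,\qquad r_k=L_k(Y^\circ-d_kA^\circ). \tag{6}$$

By $\mathcal A_2$, both $r_k$ and $d_k$ are $\mathcal F$-measurable. If (4) fails for $k$, then $d_k\ne0$ and $\gamma$ lies within distance $1/\kappa$ of $r_k/d_k$.

A ball of radius $t$ in $\mathbb R^q$ has volume at most $(2\pi et^2/q)^{q/2}$. By $\mathcal A_1$, the conditional probability of failure for $k$ is thus at most

$$\left(\frac{e}{qs^2\kappa^2}\right)^{q/2}=\frac\alpha K.$$

A union bound proves (4).

For (5), the definition of the weights gives

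$$\sum_kw_{k,n}|\beta_{k,n}|^2=-a^2\log\sum_ke^{-|\beta_{k,n}|^2/a^2}-a^2\sum_kw_{k,n}\log w_{k,n}\le\min_k|\beta_{k,n}|^2+a^2\log K.$$

By (4), $|\psi_n-\theta|\le\kappa\sum_kw_{k,n}|\beta_{k,n}|$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Proposition 1.** Condition on $\mathcal F$. Fix a level $z\ge1$ with $n_z$ units and treatment probabilities $\pi_i$. Let $N$ be the number treated, and $N_{-i}$ the same count without unit $i$. For $\gamma_z$ in its support,

$$\frac{d}{d\gamma_z}P(N>j\mid\gamma_z)=\sum_i\pi_i(1-\pi_i)P(N_{-i}=j\mid\gamma_z)\ge\eta\,(n_z-j)\,P(N=j\mid\gamma_z).$$

Here we used $(1-\pi_i)P(N_{-i}=j\mid\gamma_z)=P(A_i=0,N=j\mid\gamma_z)$. The derivative is nonnegative on the whole real line and has integral at most one. Integrating against the density of $\gamma_z$ gives $P(N=j)\le2D/(\eta n_z)$ for $j\le n_z/2$. Exchanging the two treatment values gives the same bound for larger $j$.

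An interval of length $2t$ contains at most $2tn_z+1\le3tn_z$ possible values of $\bar A_z=N/n_z$. So it contains $\bar A_z$ with probability at most $6Dt/\eta$. By independence across levels, the vector $\bar A$ lies in any fixed cube of side $2t$ with probability at most $\alpha/K$.

Now $\beta_{k,n}=r_k-d_k\bar A+\bar e$. Here $r_k$ and $d_k=\psi_{k,n}-\theta$ are $\mathcal F$-measurable, and $\bar e_z$ is the average of $Y_i-y_i-\theta A_i$ at level $z$. As in the previous proof, with probability at least $1-\alpha$ we have $t|d_k|\le\|r_k-d_k\bar A\|_\infty$ for all $k$. By Hoeffding's inequality, $\|\bar e\|_\infty\le\{\log(2q/\alpha)/(2n_*)\}^{1/2}$ with probability at least $1-\alpha$. The triangle inequality gives the claim. ∎

## B What the Data Reveal in Scenario 1

In model (2), define $\omega=(\gamma,h,b,m_0,\dots,m_p)$ and

$$\mu=\theta+x_0hb_0,\qquad\Gamma=\theta\gamma+\sum_{j=0}^px_jb_jm_j. \tag{7}$$

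**Lemma 1.** *The law of a sample of size $n$ from (2) depends only on $(\omega,\mu,\Gamma)$. Moreover:*

*(i) Replacing $\Gamma$ by $\Gamma'$ changes this law by at most $\sqrt n\,|\Gamma-\Gamma'|/2$ in TV.*

*(ii) Suppose $q\le n$. Let $\sigma^2=1/(9n)$ and $T=\Gamma+\sigma\epsilon$, with $\epsilon\sim N(0,I_q)$. There is a Markov kernel that takes $(\omega,\mu,T)$ to a sample whose law is within $e^{-n/2}$ of the true one in TV.*

*Proof.* Substitution in (2) gives

$$Y=\Gamma^\top Z+\mu U+b^\top V+\epsilon_Y.$$

The vector $(Z,A,C)$ is an invertible linear function of $(Z,U,V)$, and this function depends only on $\omega$. This proves the first claim. The Kullback–Leibler divergence in (i) is $n|\Gamma-\Gamma'|^2/2$, so (i) follows from Pinsker's inequality.

For (ii), draw the standard normal arrays $\mathbf Z,\mathbf U,\mathbf V$ for the $n$ units, and compute $A$ and $C$ from them. We use the bound $P(\|\mathbf Z\|_{\rm op}>\sqrt n+\sqrt q+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). It shows that $\sigma^2\mathbf Z\mathbf Z^\top\preceq I_n$ except with probability at most $e^{-n/2}$. On this event, output

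$$\mathbf Y=\mathbf ZT+\mu\mathbf U+\mathbf Vb+\epsilon',\qquad\epsilon'\sim N(0,I_n-\sigma^2\mathbf Z\mathbf Z^\top).$$

Given the arrays, $\sigma\mathbf Z\epsilon+\epsilon'\sim N(0,I_n)$, so $\mathbf Y$ has the correct conditional law. Off the event, output anything. ∎

## C Proof of Theorem 2

### C.1 Upper bound

The estimator $0$ shows that $R\le1$. Now let $W_k$ be the correct and testable set. In (6), $(r_k,d_k)$ are the coefficients of $(Z,A^\circ)$ in the regression of $Y^\circ$ on $(Z,A^\circ,W_k)$. They have mean zero. By the formula for the mean of an inverse Wishart matrix, their covariance is

$$\frac{\operatorname{Var}(Y^\circ\mid W_k)\,\operatorname{Cov}\{(Z,A^\circ)\mid W_k\}^{-1}}{n-\#W_k-q-2}\preceq\frac{18}{n}I.$$

They are independent of $\gamma$, and $\mathbb E|\gamma|^2\le50$. Hence

$$\mathbb E|\beta_{k,n}|^2\le\frac{36q+1800}{n}\le\frac{1836\,q}{n}.$$

Apply Markov's inequality at level $1/8$, and (5) with $\alpha=1/8$ and $a^2\le q/(n\log K)$. With probability at least $3/4$, we get $|\psi_n-\theta|\le c_2K^{1/q}/(s\sqrt n)$ for a universal $c_2\ge1$.

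### C.2 Lower bound

We use the following form of soft covering (Hayashi, 2006), and include its short proof.

**Lemma 2.** *Let $(r,X)$ have conditional density $f(x\mid r)$ and marginal density $f(x)$, and put $\Lambda(r,x)=f(x\mid r)/f(x)$. Let $r_1,\dots,r_J$ be IID copies of $r$. Draw $X'$ from $f(\cdot\mid r_I)$, where $I$ is a uniform index. For every $\tau>0$, the joint law of $(r_1,\dots,r_J)$ and $X'$ is within*

$$P\{\Lambda(r,X)>\tau\}+\tfrac12\sqrt{\tau/J}$$

*in TV of the product of their laws.*

*Proof.* The distance equals $\frac12\mathbb E|J^{-1}\sum_i\Lambda(r_i,X'')-1|$, where $X''\sim f$ is independent of the $r_i$. Split $\Lambda$ into $\Lambda1\{\Lambda>\tau\}$ and $\Lambda1\{\Lambda\le\tau\}$. Center each part at its conditional mean given $X''$, and note that these two means add to one.

The first part has mean $P\{\Lambda(r,X)>\tau\}$, so its centered average has $L^1$ norm at most twice that. Given $X''$, the second part gives an average of $J$ IID terms with second moment at most $\tau$. Its centered average therefore has $L^1$ norm at most $\sqrt{\tau/J}$. ∎

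We construct two priors, with $\theta=d$ and $\theta=-d$, that produce nearly the same data. Set

$$d=c_1\min\{1,K^{1/q}/(s\sqrt n)\},\qquad v=4d^2s^2,\qquad B^2=40qv,\qquad L=\lceil\log_2(qK^{1/q})\rceil.$$

Throughout, $c_1$ is a sufficiently small universal constant and $c_3$ a sufficiently large one.

*Step 1: the covariates.* In (2), take $h=1$, $m_0=0$ and $b_0=2d$. Index the other covariates by $(i,l)$, with $1\le i\le q$ and $0\le l\le L$. Let $m_{il}$ be $2^{-l/2}$ times the $i$th coordinate vector. Let $b_{i0}=-B$, and $b_{il}=B2^{-l/2}$ for $l\ge1$. The $i$th coordinate of $\sum_jx_jb_jm_j$ is then

$$B\Big(-x_{i0}+\sum_{l=1}^Lx_{il}2^{-l}\Big).$$

So for each $r\in\mathbb R^q$ with $|r|\le B$, we can choose bits $x(r)$ for which $\sum_jx_jb_jm_j$ is within $\sqrt q\,B2^{-L}$ of $r$.

*Step 2: the priors.* Let $J=\lfloor K/2\rfloor$. Draw a codebook $r_1,\dots,r_J$ IID from $N(0,vI_q)$, and put $\tilde r_j=r_j1\{|r_j|\le B\}$. For each $j$, the list contains the set with indicator $x(\tilde r_j)$, once with $C_0$ and once without it. If $K$ is odd, one set is repeated.

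Pick a uniform index $I$, and give the covariates the types $x(\tilde r_I)$. Under the first prior, set $(\theta,x_0)=(d,0)$. Under the second, set $(\theta,x_0)=(-d,1)$. In both cases $\mu=d$. Finally, set

$$\gamma=-\frac{\tilde r_I}{2\theta}+s\xi,\qquad\xi\sim N(0,I_q).$$

Given the codebook and $I$, this model belongs to the class in Section 4.2:

- The center of $\gamma$ has squared norm at most $B^2/(4d^2)=40qs^2\le40$.
- We have $|b|^2\le4d^2+2qB^2\le324c_1^2$, because $n\ge q^2K^{2/q}$. Hence $\operatorname{Var}(Y^\circ\mid S)\le1+|b|^2\le3$.
- The precision matrix of $(Z,U)$ given $S$ is diagonal with entries at most $3$.
- With $u=qK^{1/q}$, the number of covariates plus $q+2$ is at most $q(\log_2u+6)\le7qu\le u^2/2\le n/2$, provided $c_3\ge14$.

Let $P_+$ and $P_-$ be the joint laws of the codebook and the data under the two priors.

*Step 3: removing truncation and rounding.* Modify each prior by setting

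$$\gamma=-\frac{r_I}{2\theta}+s\xi,\qquad\Gamma=\theta\gamma+r_I.$$

By Markov's inequality, $P(|r_I|>B)\le1/40$. By Lemma 1(i), rounding contributes at most $\frac12\sqrt{nq}\,B2^{-L}\le7c_1\le1/40$. The modification thus changes $P_\pm$ by at most $2/40$ in TV.

By Lemma 1(ii), at a further cost of $e^{-n/2}\le1/40$, we may generate the data from $(\gamma,T)$, where $T=\Gamma+\sigma\epsilon$. The kernel is the same under both priors, since $\mu$ and all parts of $\omega$ other than $\gamma$ agree.

*Step 4: the law of $(\gamma,T)$ does not depend on the sign.* We have $T=r_I/2+\theta s\xi+\sigma\epsilon$. The coordinate pairs $(\gamma_i,T_i)$ are IID centered Gaussian, with

$$\operatorname{Var}\gamma_i=2s^2,\qquad\operatorname{Var}T_i=2d^2s^2+\sigma^2,\qquad\operatorname{Cov}(\gamma_i,T_i)=-\frac{v}{4\theta}+\theta s^2=0.$$

*Step 5: $(\gamma,T)$ is nearly independent of the codebook.* Apply Lemma 2 with $X=(\gamma,T)$. Observing $X$ amounts to observing

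$$-2\theta\gamma=r-2\theta s\xi\qquad\text{and}\qquad T-\theta\gamma=r+\sigma\epsilon.$$

These are measurements of $r$ with independent errors of variances $v$ and $\sigma^2$. Each coordinate of $r$ therefore has posterior variance $v/(2+v/\sigma^2)$. Since $\Lambda$ is also the ratio of the posterior density to the prior density,

$$\log\Lambda(r,X)=\frac q2\log(2+v/\sigma^2)+\frac12\sum_{i=1}^q(G_i^2-G_i'^2).$$

Here $G_i$ and $G_i'$ are the $i$th coordinate of $r$ standardized by its prior and by its posterior. They form IID pairs of jointly Gaussian standard normal variables, so the last term has mean zero and variance at most $q$.

Take $\tau=e^{7\sqrt q}(2+v/\sigma^2)^{q/2}$. Chebyshev's inequality gives $P(\Lambda>\tau)\le1/40$. Since $v/\sigma^2=36nd^2s^2\le36c_1^2K^{2/q}$,

$$\tau\le K\{e^{14}(2c_3^{-2}+36c_1^2)\}^{q/2}.$$

Our choice of constants then gives $\frac12\sqrt{\tau/J}\le1/40$ for every $q\ge1$.

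*Step 6: conclusion.* By Steps 3 to 5, both $P_+$ and $P_-$ are within $5/40$ of one common law. So $\mathrm{TV}(P_+,P_-)\le1/4$. Any estimator, even one that depends on the list, satisfies

$$P_+(\theta_n\le0)+P_-(\theta_n>0)\ge3/4.$$

Hence there are a list and a model in its class for which $P(|\theta_n-\theta|\ge d)\ge3/8>1/4$. It follows that $R\ge d$. ∎

## D Proof of Theorem 3

### D.1 Reduction to one bit of a subset sum

Put $N=p+1$. Define

$$g_0=b_0(m_0-h\gamma),\qquad\lambda_0=b_0\sqrt{1+h^2},\qquad\zeta=\frac{hm_0+\gamma}{\sqrt{1+h^2}},$$

and let $g_j=b_jm_j$ and $\lambda_j=b_j$ for $j\ge1$. By rotation invariance, $g_j=\lambda_j\xi_j$, where $\xi_0,\dots,\xi_p,\zeta$ are IID $N(0,I_q)$ and independent of $(h,b,\theta,x)$. The weights $\omega$ can be recovered from $(h,b,g,\zeta)$ by inverting these linear relations. By (7),

$$\Gamma=\mu\gamma+\sum_{j=0}^px_jg_j. \tag{8}$$

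The scale $\lambda_0$ has a different law from the other scales. By the *symmetric model* we mean the one in which $\lambda_0$ is drawn from $N(0,1)$ instead.

**Lemma 3.** *Let $O$ be a random element that is independent of $(h,b_0,\theta)$ given $(\lambda_0,x_0)$. Suppose the data are generated by a Markov kernel from $(h,b_0,\mu,O)$. Let*

$$\chi=\mathbb E\big[\{\mathbb E(2x_0-1\mid\lambda_0,O)\}^2\big],$$

*computed in the symmetric model with the same conditional law of $O$ given $(\lambda_0,x_0)$. Then, for every $t>0$, every estimator succeeds with probability at most*

$$\pi_0+P(|\lambda_0|>t)+e^{t^2/2}\sqrt\chi.$$

*Proof.* Let $\Delta(\lambda_0)$ be the TV distance between the laws of $O$ given $(\lambda_0,x_0=0)$ and given $(\lambda_0,x_0=1)$. Drawing $O$ from the first law, whatever the value of $x_0$, changes the success probability by at most $\mathbb E\Delta(\lambda_0)$.

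After this change, $O$ is independent of $(\theta,x_0)$ given $(h,b_0)$. Recall that $\theta=\mu-x_0hb_0$. A successful estimate identifies $x_0$, by rounding to the nearer of $\mu$ and $\mu-hb_0$. The only information about $x_0$ is now $\mu\sim N(x_0hb_0,1)$, from which the best guess is right with probability $\Phi(|hb_0|/2)$. So the success probability after the change is at most $\pi_0$.

It remains to bound $\mathbb E\Delta(\lambda_0)$. The density of $\lambda_0$ is at most $(2\pi)^{-1/2}$, since it is a mixture of normal densities with variance at least one. On $[-t,t]$, it is thus at most $e^{t^2/2}$ times the standard normal density. In the symmetric model, the mean of $\Delta$ equals $\mathbb E|\mathbb E(2x_0-1\mid\lambda_0,O)|\le\sqrt\chi$. ∎

**Lemma 4.** *In the symmetric model, let $T'=\sum_jx_jg_j+\sigma\epsilon$, where $\sigma\le1$. If $\frac q2\log_2(N/\sigma^2)\le(1-\delta)N$ for a fixed $\delta>0$, then*

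$$\mathbb E\big[\{\mathbb E(2x_0-1\mid\lambda,g,T')\}^2\big]\to0.$$

*Proof.* The hypothesis implies $q=o(N)$. Draw $x'$ from the posterior law of $x$ given $(\lambda,g,T')$, conditionally independently of $x$. Let $D$ be the Hamming distance between $x$ and $x'$. The indices are exchangeable, so the quantity in the lemma equals $\mathbb E(1-2D/N)$.

Fix $\eta\in(0,1/4)$ whose binary entropy satisfies $H_2(\eta)<\delta$. We will show that

$$P\{D\le(1/2-\eta)N\}\le3\eta+o(1). \tag{9}$$

This gives $\mathbb E(1-2D/N)\le5\eta+o(1)$, and letting $\eta\to0$ proves the lemma.

With probability tending to one, $\sum_j\lambda_j^2\le2N$ and at most $\eta N/2$ of the $|\lambda_j|$ are below $\eta/2$. Condition on such a $\lambda$. Write $\varphi_w$ for the $N(0,wI_q)$ density. The density of $T'$ given $g$ is

$$f(t\mid g)=2^{-N}\sum_{y\in\{0,1\}^N}\varphi_{\sigma^2}\Big(t-\sum_jy_jg_j\Big).$$

Integrating this density over the set where it is below $\varphi_N/N$ shows that $P\{f(T'\mid g)<\varphi_N(T')/N\}\le1/N$. Also $\mathbb E|T'|^2\le3Nq$, so $P(|T'|^2>Nq/\eta)\le3\eta$. Outside these two events,

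$$f(T'\mid g)\ge N^{-1}(2\pi N)^{-q/2}e^{-q/(2\eta)}.$$

The posterior probability of $y$ is $2^{-N}\varphi_{\sigma^2}(T'-\sum_jy_jg_j)/f(T'\mid g)$. If $x$ and $y$ differ exactly on a set $F$, Gaussian convolution gives

$$\mathbb E\Big[\varphi_{\sigma^2}\Big(T'-\sum_jy_jg_j\Big)\,\Big|\,x\Big]=\Big\{2\pi\Big(2\sigma^2+\sum_{j\in F}\lambda_j^2\Big)\Big\}^{-q/2}.$$

The conditional probability in (9) is therefore at most

$$\frac1N+3\eta+Ne^{q/(2\eta)}\,2^{-N}\sum_{\#F\le(1/2-\eta)N}\left(\frac{N}{2\sigma^2+\sum_{j\in F}\lambda_j^2}\right)^{q/2}. \tag{10}$$

There are at most $2^{H_2(\eta)N}$ sets with $\#F\le\eta N$. By hypothesis, each contributes at most $2^{(1-\delta)N}$ to the sum.

By Hoeffding's inequality, there are at most $2^Ne^{-2\eta^2N}$ other sets. Each has $\sum_{j\in F}\lambda_j^2\ge\eta^3N/8$, and so contributes at most $(8/\eta^3)^{q/2}$.

Since $q=o(N)$, the last term of (10) is at most

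$$e^{o(N)}\big\{2^{-(\delta-H_2(\eta))N}+e^{-2\eta^2N}\big\}\to0.$$

This proves (9). ∎

### D.2 Part (a)

The hypothesis says that $\frac q2\log_2(pn)\le(1-\delta)p$, which forces $q=o(p)$. With $\sigma^2=1/(9n)$ we have $N/\sigma^2\le18pn$. So the hypothesis of Lemma 4 holds for large $p$, with $\delta/2$ in place of $\delta$.

Take $O=(\lambda_1,\dots,\lambda_p,g,T')$. From $(h,b_0,\mu,O)$ and an independent draw of $\zeta$, we can compute $\omega$. By (8), we can then compute $T=\mu\gamma+T'$. By Lemma 1(ii), the data can be generated from these quantities at a cost of $e^{-n/2}$ in TV.

Lemmas 3 and 4 now bound the success probability by $\pi_0+P(|\lambda_0|>t)+o(1)$ for every $t$. The law of $\lambda_0$ does not depend on $p$, so letting $t\to\infty$ finishes the proof. ∎

### D.3 Part (b)

Assumptions $\mathcal A_1$ and $\mathcal A_2$ hold with $s=1$. Condition on $x$ and the weights, and consider the population regression of $Y$ on $(Z,A,S)$. The coefficient of $Z$ is zero, and the residual variance is at most $1+|b|^2$. From the joint density given by (2), the $Z$-block of the precision matrix of $(Z,A,S)$ has trace at most

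$$q+|\gamma|^2+|m_0-h\gamma|^2+\sum_{j=1}^p|m_j|^2.$$

These two upper bounds are independent, with means $p+2$ and $q(p+4)$. The inverse Wishart formula gives

$$\mathbb E|\beta_{S,n}|^2\le\frac{q(p+2)(p+4)}{n-p-q-3}.$$

Apply Markov's inequality and (5), with $K^{1/q}\le2\cdot2^{p/q}$ and $\alpha^{-1/q}\le1/\alpha$. We obtain

$$\psi_n-\theta=O_P\big(p\,2^{p/q}/\sqrt n\big),$$

which tends to zero. The law of $hb_0$ does not depend on $p$ and has no atom at zero, so the success probability tends to one. ∎

## E Proof of Theorem 4

We replace the vectors $g_j$ by vectors that an efficient estimator cannot tell apart from them, but whose subset sums carry little information. Set $\rho=p^{-4}$, $\ell=\lfloor\sqrt p\rfloor$ and $\nu=1/n$. Let $Q$ be a prime between $n\sqrt\ell$ and $3n\sqrt\ell$. These parameters are admissible for LWE, and $\ell\log Q=o(p)$.

*Step 1: a polynomial-time experiment.* The input is a collection $t_0,\dots,t_p\in[0,1)^q$. Draw $h,b,\theta,x,\zeta,\xi_0,\dots,\xi_p$ as in Appendix D.1, but set

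$$g_j=\rho\big(\lfloor\lambda_j\xi_j/\rho\rfloor+t_j\big),$$

with the floor taken in each coordinate. Compute $\omega$ from $(h,b,g,\zeta)$, so that (8) still holds. Draw $n$ units from (2), run the estimator, and record whether it succeeds.

*Step 2: uniform inputs.* Suppose the $t_j$ are independent and uniform. Then $g_j$ is obtained by redrawing $\lambda_j\xi_j$ uniformly within its grid cell of side $\rho$.

Averaging a one-dimensional density over cells of length $\rho$ changes it in $L^1$ by at most $\rho$ times its variation. So, given $\lambda_j$, the law of $g_j$ is within $q\rho/|\lambda_j|$ of $N(0,\lambda_j^2I_q)$ in TV. With probability $1-O(p^{-1/2})$, every $|\lambda_j|$ is at least $p^{-3/2}$. On that event the total distance is at most $Nq\rho p^{3/2}=o(1)$.

The success probability in the experiment is therefore within $o(1)$ of that in the random model.

*Step 3: LWE inputs.* Now let $t_j=Hu_j/Q+e_j\bmod1$, with a common matrix $H$ and independent pairs $(u_j,e_j)$.

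Change the $N$ inputs from uniform to this form one at a time. Given $H$, all inputs other than the one being changed can be sampled efficiently. By LWE, each change moves the success probability by less than every inverse polynomial in $\ell$. Since $N$ is polynomial in $\ell$, the total change is $o(1)$. It remains to bound the success probability with LWE inputs.

*Step 4: discarding the small errors.* Define

$$X=\sum_jx_j(g_j/\rho-e_j).$$

By (8), $\Gamma=\mu\gamma+\rho X+\rho\sum_jx_je_j$. By Lemma 1(i), dropping the last term changes the success probability by at most

$$\tfrac12\sqrt n\,\rho\,\nu\sqrt{Nq}=o(1).$$

Let $\mathcal D=\big(H,(\lambda_j,\xi_j,u_j,e_j)_{j=0}^p\big)$. It is independent of $x$ and determines $g$. The data are now generated from $(h,b_0,\mu,O)$ with $O=(\mathcal D,X)$, so Lemma 3 applies.

*Step 5: counting.* We bound $\chi$ in the symmetric model. Each vector $g_j/\rho-e_j$ equals $Hu_j/Q$ modulo one. Given $\mathcal D$, the vector $X\bmod1$ therefore takes at most $Q^\ell$ values. The $i$th coordinate of $X$ lies in a known interval of length $\sum_j|g_{ji}/\rho-e_{ji}|$, and this length has mean at most $N(\rho^{-1}+2)$. By Jensen's inequality, for large $p$ the conditional entropy of $X$ satisfies

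$$\operatorname{Ent}(X\mid\mathcal D)\le\ell\log Q+q\log\{1+N(\rho^{-1}+2)\}\le\ell\log Q+6q\log p.$$

The bits $x_j$ are independent given $\mathcal D$, and the indices are exchangeable. Writing $\mathcal I$ for mutual information, we get

$$N\,\mathcal I(x_0;X\mid\mathcal D)\le\mathcal I(x;X\mid\mathcal D)\le\operatorname{Ent}(X\mid\mathcal D).$$

Pinsker's inequality and $q\le cp/\log p$ now give

$$\chi\le2\,\mathcal I(x_0;X\mid\mathcal D)\le12c+o(1).$$

Choose $t$ with $P(|\lambda_0|>t)\le\delta/2$, and then choose $c$ with $e^{t^2/2}\sqrt{12c}\le\delta/2$. Both choices depend only on $\delta$. Lemma 3 bounds the success probability by $\pi_0+\delta+o(1)$. By Steps 2 to 4, the same bound holds in the random model. ∎
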